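# Identifiability of functional structural equation models with infinite-dimensional effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Li (2022) showed that a log-determinant score recovers the directional order of a functional structural equation model. Their theorem requires mechanisms that are smooth and nonlinear, act through finite-dimensional subspaces, and leave uncorrelated residuals under every order. In this article, we show that the order is identifiable as soon as the mechanisms are continuous and the edges of the transitive reduction of the graph are nonlinear. For additive models we obtain a necessary and sufficient condition. We then determine how far the score itself reaches. If the signal-to-noise operators are trace class, the score difference converges to twice a Kullback–Leibler divergence and separates the true orders from all others. For every non-summable spectrum, there is a model in which it diverges in favour of the wrong order. Already for a harmonic spectrum, two models with opposite directions can share all their conditional covariance operators. Finally, we construct a strongly consistent graph estimator that needs no trace condition.

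**KEYWORDS**

Cameron–Martin space, directed acyclic graph, Fredholm determinant, functional data, identifiability, structural equation model

## 1 | INTRODUCTION

In brain connectivity studies and many other applications, each node of a network carries a random function, and one wishes to learn which functions drive which. Lee and Li (2022) modelled each function as a sum of nonlinear transformations of its parents plus a Gaussian error. They scored a candidate order by the logarithms of the $q$ leading eigenvalues of its residual covariance operators. Their Theorem 1, which justifies this procedure, states that the score margin between the wrong and the true orders has a positive limit as $q\to\infty$. It assumes a three times differentiable kernel. It also assumes that, under every order, the regressions are nonlinear, involve only a finite-dimensional effective subspace at each node, and have uncorrelated residual coordinates on that subspace. The dependence between the functions is thus finite-dimensional, which excludes even a mechanism that applies a nonlinearity pointwise and then integrates.

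In this article, we treat the problem without an effective subspace. Theorem 1 establishes identifiability for continuous mechanisms and arbitrary injective error covariances, and gives an exact criterion for additive models. Theorem 2 proves the conclusion of Lee and Li (2022), with an explicit limit, when the signal-to-noise operators are trace class. Theorem 3 shows that no weaker condition on their eigenvalues suffices. Theorem 4 shows that the graph can still be estimated consistently when the trace condition fails.

Our results draw on two lines of research. The first is identifiability for random variables. Hoyer et al. (2009) and Peters et al. (2014) showed that nonlinearity identifies Gaussian additive noise models, and Bühlmann et al. (2014) expressed the margin of the likelihood score as a Kullback–Leibler divergence. Rothenhäusler et al. (2018) characterized the orders compatible with a scalar partially linear model. Rolland et al. (2022) detected sinks through second derivatives of the log density, and Göbler et al. (2025) studied finite-dimensional random vectors. All of these arguments use a joint density. In a function space there is no Lebesgue measure, and the joint law may be singular with respect to the product of its marginals.

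The second line concerns functional data. Zhou et al. (2023), Roy et al. (2023) and Yang et al. (2024) studied linear models with non-Gaussian errors. Li and Tan (2026) allowed nonlinear mechanisms, and identified the order under an assumed ranking of the norms of the conditional covariance operators. By contrast, we place no restriction on the relative sizes of the errors. To our knowledge, no earlier result identifies a Gaussian functional model from nonlinearity alone when the effects are infinite-dimensional.

Section 2 sets up the model. Section 3 contains the results on order determination, Section 4 the estimator, and Section 5 a discussion. All proofs are in the Appendix.

## 2 | MODEL

We start with an example, and then define the model and the orders that are compatible with it.

**Example 1** Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent Brownian motions, viewed in $L^2[0,1]$. Let $X_1=\varepsilon_1$ and
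$$
X_2(t)=\int_0^t\sin X_1(s)\,ds+\varepsilon_2(t),\qquad X_3(t)=\int_0^t\{X_1(s)+|X_2(s)|\}\,ds+\varepsilon_3(t).
$$

No finite-dimensional effective subspace exists here. Moreover, the edge $2\to3$ is not smooth, and the edge $1\to3$ is linear. Theorems 1, 2 and 4 all apply to this model. If the integrals are replaced by their integrands at time $t$, Theorems 1 and 4 still apply.

Let $\mathtt G^0=(\mathtt V,\mathtt E^0)$ be a directed acyclic graph (DAG) on $\mathtt V=\{1,\dots,p\}$ with at least one edge, and let $\mathtt{pa}(i)$ be the set of parents of $i$. The *transitive reduction* of $\mathtt G^0$ consists of the edges $j\to i$ for which there is no longer directed path from $j$ to $i$. For a permutation $\sigma$, write $\sigma_{-k}=\{\sigma_1,\dots,\sigma_{k-1}\}$. Let $\mathfrak S^0$ be the set of *true orders*, in which each node comes after its parents.

Let $\mathcal H_1,\dots,\mathcal H_p$ be separable infinite-dimensional real Hilbert spaces, and $\mathcal H$ their direct sum. We regard each $\mathcal H_i$ as a subspace of $\mathcal H$. We write $\lambda_m(\cdot)$ for the $m$th largest eigenvalue.

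**Definition 1** The random element $X=(X_1,\dots,X_p)$ follows a functional structural equation model with respect to $\mathtt G^0$ if
$$
X_i=F_i(X_{\mathtt{pa}(i)})+\varepsilon_i,\qquad i\in\mathtt V,
$$
where each $F_i$ is continuous and depends on each of its arguments, and the $\varepsilon_i\sim N(0,\Gamma_i)$ are independent with injective covariance operators. The model is *additive* if each $F_i$ is a constant plus $\sum_{j\in\mathtt{pa}(i)}f_{ij}(x_j)$.

The model of Lee and Li (2022) is the additive case with $f_{ij}(x)=B_{ij}^*\kappa_j(\cdot,x)$. Here $\kappa_j$ is a continuous kernel on $\mathcal H_j$, and $B_{ij}$ is a Hilbert–Schmidt operator from $\mathcal H_i$ into the reproducing kernel Hilbert space (RKHS) of $\kappa_j$.

We regard $F=(F_1,\dots,F_p)$ as a map on $\mathcal H$. The map $x\mapsto x-F(x)$ is a homeomorphism, so the law $P$ of $X$ has full support. An edge $j\to i$ is *affine* if $x_j\mapsto F_i(x)$ is affine for all values of the other arguments, and *nonlinear* otherwise.

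Let $(\gamma_{im},e_{im})_{m\ge1}$ be the eigenpairs of $\Gamma_i$, with the eigenvalues in decreasing order. The Cameron–Martin space of $\varepsilon_i$ is $\mathcal C_i=\mathrm{range}(\Gamma_i^{1/2})$, with squared norm $|h|_i^2=\sum_m\langle h,e_{im}\rangle^2/\gamma_{im}$.

**Definition 2** An order $\sigma$ is *admissible* if, for each $k$, the conditional law of $X_{\sigma_k}$ given $X_{\sigma_{-k}}$ is $N\{g_k(X_{\sigma_{-k}}),C_k\}$ for some Borel map $g_k$ and some non-random injective covariance operator $C_k$.

Every true order is admissible, and admissibility depends only on $P$. The order is therefore identifiable when no other order is admissible. The competing maps $g_k$ need not be continuous or additive.

## 3 | ORDER DETERMINATION

In this section, we first characterize identifiability. We then derive the limit of the score function, and show that the condition used for this limit is sharp.

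### 3.1 | Identifiability

In an additive model, an affine edge has $f_{ij}(x)=a+Bx$ with $B$ bounded. We call such an edge *reversible* if $\{h\in\mathcal C_j:Bh\in\mathcal C_i\}$ is dense in $\mathcal H_j$. The next lemma describes the nodes that can come last in an admissible order.

**Lemma 1** *Suppose $X$ follows Definition 1, and the law of $X_j$ given all other nodes is Gaussian with a non-random injective covariance. Then every edge leaving $j$ is affine. If the model is additive, every such edge is reversible.*

The lemma is a function-space counterpart of the sink criterion of Rolland et al. (2022). Although $P$ need not have a density with respect to a product measure, the hypothesis makes it equivalent to its translates in a dense set of directions. We compute the likelihood ratios of two opposite translates in two ways. This bounds a sum of conditionally Gaussian terms from below, which is possible only if the second differences of the mechanisms vanish.

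**Theorem 1** *Suppose $X$ follows Definition 1.*

*(a) If every edge of the transitive reduction of $\mathtt G^0$ is nonlinear, then the admissible orders are exactly the true orders.*

*(b) If the model is additive, then the admissible orders are exactly the true orders if and only if no edge of the transitive reduction is reversible.*

*Whenever the admissible orders are the true orders, no other graph, mechanisms or error covariances satisfying Definition 1 generate $P$.*

Theorem 1 requires no effective subspace, differentiability, moment condition or restriction on the residuals. The mechanisms need not take values in the Cameron–Martin spaces. For scalar nodes and twice differentiable additive mechanisms, the analogue of (b) can be read off from Rothenhäusler et al. (2018, Theorem 2.4). In that case every affine edge is reversible, but this is not so for functions. For instance, take Brownian errors and let $B$ be multiplication by a continuous, nowhere differentiable function. Then $h=0$ is the only element of $\mathcal C_j$ with $Bh\in\mathcal C_i$.

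### 3.2 | Score function

We define the regressions as projections, so that one statement covers additive and unrestricted regression.

**Assumption 1** $E\|X\|^2<\infty$. For each $\mathtt A\subseteq\mathtt V$, we are given a closed linear space $\mathcal L_{\mathtt A}$ of square-integrable functions of $X_{\mathtt A}$ that contains the constants. It contains $\langle F_i(X),v\rangle$ for all $v\in\mathcal H_i$ whenever $\mathtt{pa}(i)\subseteq\mathtt A\subseteq\mathtt V\setminus\{i\}$.

Let $m_{i|\mathtt A}$ be the random element of $\mathcal H_i$ such that $\langle m_{i|\mathtt A},v\rangle$ is the projection of $\langle X_i,v\rangle$ on $\mathcal L_{\mathtt A}$. Put $\Gamma_{i|\mathtt A}=\mathrm{cov}(X_i-m_{i|\mathtt A})$.

The setting of Lee and Li (2022), with an intercept, corresponds to the closed span of the constants and the RKHSs of the nodes in $\mathtt A$. Then $\Gamma_{i|\mathtt A}$ is their conditional covariance operator whenever their regression operator exists. For the radial basis kernel $\kappa(x,y)=\exp(-\|x-y\|^2)$, this span contains every square-integrable function of a single $X_j$, $j\in\mathtt A$. Indeed, if $g(X_j)$ is orthogonal to all $\kappa(X_j,y)$, then the signed measure $g(x)e^{-\|x\|^2}P(X_j\in dx)$ has zero Laplace transform, so $g(X_j)=0$.

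Their score and its margin are
$$
S(\sigma;q)=\sum_{k=1}^p\sum_{m=1}^q\log\lambda_m(\Gamma_{\sigma_k|\sigma_{-k}}),\qquad
\theta_q=p^{-1}\min_{\sigma\notin\mathfrak S^0}\{S(\sigma;q)-S(\sigma^0;q)\},
$$
where $\sigma^0\in\mathfrak S^0$. Under any true order, the residual of node $i$ is $\varepsilon_i$, so the choice of $\sigma^0$ is immaterial.

The *signal-to-noise operator* $K_i=\Gamma_i^{-1/2}\mathrm{cov}\{F_i(X)\}\Gamma_i^{-1/2}$ is defined through its matrix in the basis $(e_{im})$.

**Assumption 2** $\tau=\sum_i\mathrm{tr}(K_i)=\sum_iE|F_i(X)-EF_i(X)|_i^2<\infty$.

Assumption 2 allows every $K_i$ to have infinite rank. It holds in Example 1, where $|h|_i^2=\int_0^1h'(t)^2dt$.

Let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence. Let $Q_\sigma$ be the law of the structural equation model in the order $\sigma$ with regression maps $m_{\sigma_k|\sigma_{-k}}$ and independent $N(0,\Gamma_{\sigma_k|\sigma_{-k}})$ errors.

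**Theorem 2** *Suppose $X$ follows Definition 1, and Assumptions 1 and 2 hold.*

*(a) For every $i$ and $\mathtt A\subseteq\mathtt V\setminus\{i\}$, we have $\Gamma_{i|\mathtt A}=\Gamma_i^{1/2}R_{i|\mathtt A}\Gamma_i^{1/2}$, where $R_{i|\mathtt A}-I$ is trace class and $R_{i|\mathtt A}\ge e^{-\tau}I$. For every order $\sigma$,*
$$
\lim_{q\to\infty}\{S(\sigma;q)-S(\sigma^0;q)\}=\sum_{k=1}^p\log\det R_{\sigma_k|\sigma_{-k}}=2D(P\|Q_\sigma)\le\tau .
$$

*(b) Consequently, $\theta_q\to\theta^*=2p^{-1}\min_{\sigma\notin\mathfrak S^0}D(P\|Q_\sigma)$. If every edge of the transitive reduction is nonlinear, then $\theta^*>0$.*

*(c) Suppose the model is additive with $E\|f_{ij}(X_j)\|^2<\infty$, and each $\mathcal L_{\mathtt A}$ contains all square-integrable functions of a single $X_j$, $j\in\mathtt A$. Then $\theta^*>0$ if and only if every edge of the transitive reduction is nonlinear.*

Here $\det$ is the Fredholm determinant. The identity in (a) extends the scalar identity of Bühlmann et al. (2014).

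Part (b) is the conclusion of Theorem 1 of Lee and Li (2022). It is obtained without their differentiability assumption and their three conditions on the regressions. Those conditions confine $F_i$ to a finite-dimensional space. When that space lies in $\mathcal C_i$, as in the class of models displayed after their theorem, $K_i$ has finite rank and Assumption 2 holds.

Part (b) also has a direct consequence for estimation. Fix $p$ and a sufficiently large $q$. By Weyl's inequality, minimizing the plug-in score gives a true order with probability tending to one, for any estimates of the $\Gamma_{i|\mathtt A}$ that are consistent in operator norm.

Although Assumption 2 refers to the true mechanisms, it can be expressed without knowing the graph.

**Proposition 1** *Under Definition 1 and Assumption 1, Assumption 2 holds if and only if, for every $i$,*
$$
\sup_q\sum_{m=1}^q\log\{\lambda_m(\Gamma_{i|\emptyset})/\lambda_m(\Gamma_{i|\mathtt V\setminus\{i\}})\}<\infty .
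$$

### 3.3 | Sharpness of the trace condition

We next show that the score can fail in identifiable models once Assumption 2 is dropped. Let $p=2$ and $\mathcal H_1=\mathcal H_2$, and let the graph be $1\to2$. Let $\mathcal L_{\{j\}}$ consist of all square-integrable functions of $X_j$, as it does for the radial basis kernel.

**Theorem 3** *Let $k_1\ge k_2\ge\cdots>0$.*

*(a) Suppose $\sum_mk_m=\infty$. There is a model with a nonlinear mechanism $F_2(x)=B^*\kappa(\cdot,x)$, where $\kappa$ is the radial basis kernel and $B$ is Hilbert–Schmidt, such that the non-zero eigenvalues of $K_2$ are the $k_m$ and $\theta_q\to-\infty$.*

*(b) Suppose $\limsup_N(k_1+\cdots+k_N)/\log N>4$. There is a model with a bounded, Lipschitz, nonlinear mechanism such that the eigenvalues of $K_2$ are the $k_m$, and*
$$
EX_1=EX_2=0,\qquad \mathrm{cov}(X_1,X_2)=0,\qquad \Gamma_{1|\emptyset}=\Gamma_{2|\emptyset},\qquad \Gamma_{1|2}=\Gamma_{2|1}.
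$$

By (a), summability is the weakest condition on the non-zero eigenvalues of the $K_i$ under which Theorem 2(b) can hold. This remains so within the kernel model of Lee and Li (2022).

Part (b) applies, for instance, to $k_m=5/m$. Exchanging the two nodes gives a model with the opposite edge and the same operators. Hence no rule based on the means, covariances and conditional covariance operators can orient both models correctly. This includes any reweighting of the score and the norm comparisons of Li and Tan (2026). Both models are nevertheless identifiable by Theorem 1.

## 4 | ESTIMATION

Theorem 3 calls for a criterion that looks beyond covariances. We use one that measures whether the residuals are independent and Gaussian.

For $g:\mathcal H\to\mathcal H$, let $J(g)\in[1,\infty]$ be the smallest $L\ge1$ such that
$$
\|g(0)\|\le L,\qquad \|g(x)-g(y)\|\le L(1+\|x\|)^L\|x-y\|^{1/L}\quad\text{whenever }\|x-y\|\le1 .
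$$
It is finite for Lipschitz maps, for continuous polynomials, and for the kernel model with a radial basis, Laplacian or polynomial kernel. For a DAG $\mathtt G=(\mathtt V,\mathtt E)$, let $\mathcal G(\mathtt G)$ be the set of maps whose $i$th component depends only on the parents of $i$ in $\mathtt G$.

Fix a dense sequence $(t^k)$ in $\mathcal H$, and let $t_i^k$ be the component of $t^k$ in $\mathcal H_i$. Define
$$
\varphi_g(t)=Ee^{\mathrm i\langle t,X-g(X)\rangle},\qquad
T(g)=\sum_{k\ge1}2^{-k}\Big|\varphi_g(2t^k)-\prod_{i=1}^p\varphi_g(t_i^k)^4\Big|.
$$
Given $n$ independent copies of $X$, define $\widehat T(g)$ by replacing the expectation with the sample mean. Let $\widehat{\mathtt G}$ minimize
$$
\widehat S(\mathtt G)=\inf_{g\in\mathcal G(\mathtt G)}\{n^{1/4}\widehat T(g)+J(g)\}+\mathrm{card}(\mathtt E).
$$

**Theorem 4** *Suppose $X$ follows Definition 1, every edge of the transitive reduction is nonlinear, and $J(F)<\infty$. Then, with probability one, $\widehat{\mathtt G}=\mathtt G^0$ for all sufficiently large $n$.*

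No trace, eigenvalue gap, eigenvalue decay or irrepresentable condition is needed. In particular, the theorem covers both models of Theorem 3. Regression by minimizing residual dependence is due to Mooij et al. (2009). The use of a Gaussian functional equation goes back to Pólya (1923), and the compactness argument is in the spirit of Dembo and Peres (1994).

Theorem 4 is for fixed $p$, gives no rate, and involves a non-convex optimization. It therefore complements, and does not replace, the high-dimensional Theorem 6 of Lee and Li (2022).

## 5 | DISCUSSIONS

We close by examining the two regularity conditions in Definition 1, and by stating a remaining question.

### 5.1 | Continuity and injectivity

Continuity cannot be weakened to measurability in Theorem 1. Let $Z\sim N(0,1)$ and $\eta_1,\eta_2$ be independent, where the $\eta_i$ are centred Gaussian with injective covariances. Take $v_i$ outside the Cameron–Martin space of $\eta_i$. Let $\omega(z)=-z$ for $|z|\le1$ and $\omega(z)=z$ otherwise, and set
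$$
X_1=Zv_1+\eta_1,\qquad X_2=\omega(Z)v_2+\eta_2 .
$$
There are $w_n$ with $\langle w_n,v_1\rangle=1$ and $\mathrm{var}\langle w_n,\eta_1\rangle\to0$. Hence $Z$ is a measurable function of $X_1$, and likewise of $X_2$. Both marginals are Gaussian, so both orders are admissible, although the pair is not jointly Gaussian.

Injectivity cannot be dropped either. Let $Z$ be standard normal in $\mathbb R^2$, and let $\omega$ rotate $z$ through the angle $\|z\|^2$. Then $X_1=(Z,\eta_1)$ and $X_2=(\omega(Z),\eta_2)$ follow a continuous nonlinear model with degenerate Gaussian errors in both directions.

### 5.2 | Other covariance-based scores

Theorems 2 and 3(a) give the exact spectral range of the log-determinant score. For general covariance-based rules, a gap remains. We do not know whether some other function of the conditional covariance operators identifies the order when the partial sums of the $k_m$ diverge but fail the growth condition of Theorem 3(b).

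## APPENDIX

We use the following standard facts.

**(F1)** (Bogachev, 1998, Section 2.4.) The law $N(a+h,\Gamma)$ is absolutely continuous with respect to $N(a,\Gamma)$ if and only if $h\in\mathrm{range}(\Gamma^{1/2})$. In that case the two laws are equivalent, their divergence is $|h|_\Gamma^2/2$, and the log density is $[h,x-a]_\Gamma-|h|_\Gamma^2/2$. Here $[h,x]_\Gamma=\sum_m\langle h,e_m\rangle\langle x,e_m\rangle/\gamma_m$, in terms of the eigenpairs of $\Gamma$. If $\varepsilon\sim N(0,\Gamma)$, then $[h,\varepsilon]_\Gamma\sim N(0,|h|_\Gamma^2)$ and $E([h,\varepsilon]_\Gamma\langle v,\varepsilon\rangle)=\langle v,h\rangle$. We abbreviate $[\cdot,\cdot]_{\Gamma_i}$ to $[\cdot,\cdot]_i$.

**(F2)** (Gray, 2011.) The divergence obeys the chain rule. Along an increasing sequence of $\sigma$-fields, it increases to its value on the generated $\sigma$-field.

**(F3)** (Simon, 2005.) If $M$ is trace class and $\Pi_N$ projects on the first $N$ vectors of an orthonormal basis, then $\Pi_NM\Pi_N\to M$ in the trace norm $\|\cdot\|_1$. The map $M\mapsto\det(I+M)$ is continuous in this norm.

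**(F4)** If $M$ is positive and compact, then $\prod_{m\le q}\lambda_m(M)$ is the maximum of $\det(\langle v_a,Mv_b\rangle)_{a,b\le q}$ over orthonormal $v_1,\dots,v_q$.

### A.1 | Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Label the nodes so that $(1,\dots,p)$ is a true order. Let the conditional law of $X_j$ be $N\{g(X_{-j}),C\}$, and fix $h\in\mathrm{range}(C^{1/2})\subseteq\mathcal H_j$. Let $P^h$ be the law of $X+h$.

Under $P^h$, the law of $X_{-j}$ is unchanged and the conditional mean of $X_j$ is shifted by $h$. By (F1), $P^h$ and $P$ are equivalent, with log likelihood ratio
$$
\ell_h=[h,X_j-g(X_{-j})]_C-|h|_C^2/2 .
$$
Hence, $P$-almost surely,
$$
\ell_h+\ell_{-h}=-|h|_C^2. \tag{1}
$$

We now compute $\ell_h$ along the true order. Under $P^h$, the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$ is $N\{F_i(x)+\Delta_i^h(x),\Gamma_i\}$, where
$$
\Delta_j^h=h,\qquad \Delta_i^h(x)=F_i(x-h)-F_i(x)\quad(i\ne j).
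$$
Each $\Delta_i^h$ depends only on $x_1,\dots,x_{i-1}$.

Let $Z_i>0$ be the likelihood ratio of $P^h$ to $P$ for the first $i$ nodes, with $Z_0=1$. For almost every $(x_1,\dots,x_{i-1})$, the conditional law above has density $Z_i/Z_{i-1}$ with respect to $N\{F_i(x),\Gamma_i\}$. By (F1), $\Delta_i^h(X)\in\mathcal C_i$ almost surely, and
$$
\ell_h=\sum_{i=1}^p\big\{[\Delta_i^h,\varepsilon_i]_i-|\Delta_i^h|_i^2/2\big\}.
$$
Put $W_i=\Delta_i^h+\Delta_i^{-h}=F_i(X+h)+F_i(X-h)-2F_i(X)$ and $M_i=[W_i,\varepsilon_i]_i$. Then (1) gives
$$
\sum_{i=1}^pM_i=\frac12\sum_{i=1}^p\big(|\Delta_i^h|_i^2+|\Delta_i^{-h}|_i^2\big)-|h|_C^2\ \ge\ -|h|_C^2\quad\text{almost surely}. \tag{2}
$$

Given $\varepsilon_1,\dots,\varepsilon_{i-1}$, the variable $M_i$ is $N(0,|W_i|_i^2)$. Suppose that $P(W_c\ne0)>0$ for some $c$. Then the event $\{M_1+\cdots+M_c<-|h|_C^2\}$ has positive probability. Given this event, $M_{c+1},\dots,M_p$ are all non-positive with probability at least $2^{-(p-c)}$. This contradicts (2).

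Thus $W_c=0$ almost surely for every $c$. By continuity and full support,
$$
F_c(x+h)+F_c(x-h)=2F_c(x)\quad\text{for all }x\in\mathcal H .
$$
Since $C$ is injective, $\mathrm{range}(C^{1/2})$ is dense in $\mathcal H_j$, so the identity extends to all $h\in\mathcal H_j$. A continuous solution of Jensen's equation is affine, which proves the first claim.

In an additive model, let $B$ be the linear part of $f_{cj}$ for a child $c$ of $j$. For every $h$ in the dense set $\mathrm{range}(C^{1/2})$, we have shown that $h=\Delta_j^h\in\mathcal C_j$ and $-Bh=\Delta_c^h\in\mathcal C_c$. So the edge is reversible. ∎

**Proof of Theorem 1.** Let $\sigma$ be admissible, and put $j=\sigma_p$. Suppose $j$ has children, and let $c$ be the first of them in some true order. Then $j\to c$ belongs to the transitive reduction. By Lemma 1, it is affine, and it is reversible if the model is additive. Under the condition of (a) or of (b), it follows that $j$ has no children.

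Removing a childless node leaves a model satisfying Definition 1, whose transitive reduction is contained in that of $\mathtt G^0$. The order $(\sigma_1,\dots,\sigma_{p-1})$ is admissible for it. By induction, $\sigma\in\mathfrak S^0$. This proves (a) and the sufficiency in (b).

For necessity in (b), let $j\to i$ be a reversible edge of the transitive reduction, with linear part $B$. Let $\mathtt A$ be the set of ancestors of $i$ other than $j$. No member of $\mathtt A$ descends from $j$, so some true order starts with $\mathtt A$, then $j$, then $i$. We show that exchanging $j$ and $i$ gives an admissible order. The conditional laws of the other nodes are unaffected by the exchange.

We have
$$
X_j=F_j(X_{\mathtt A})+\varepsilon_j,\qquad X_i=b(X_{\mathtt A})+Y,\qquad Y=B\varepsilon_j+\varepsilon_i, \tag{3}
$$
where $b$ is additive and $(\varepsilon_j,Y)$ is independent of $X_{\mathtt A}$. The covariance of $Y$ dominates $\Gamma_i$, so it is injective. This deals with $X_i$ given $X_{\mathtt A}$.

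By Gaussian conditioning, $\eta=\varepsilon_j-E(\varepsilon_j\mid Y)$ is Gaussian and independent of $(Y,X_{\mathtt A})$. Moreover, $X_j-\eta$ is a Borel function of $(X_{\mathtt A},X_i)$. It remains to show that $\mathrm{cov}(\eta)$ is injective.

For $h\in\mathcal C_j$ with $Bh\in\mathcal C_i$, put $\zeta=[h,\varepsilon_j]_j-[Bh,\varepsilon_i]_i$. By (F1), $E(\zeta\langle w,Y\rangle)=\langle w,Bh\rangle-\langle w,Bh\rangle=0$ for all $w$. Joint Gaussianity makes $\zeta$ independent of $Y$, so
$$
E(\zeta\langle v,\eta\rangle)=E(\zeta\langle v,\varepsilon_j\rangle)=\langle v,h\rangle .
$$
If $\langle v,\eta\rangle=0$ almost surely, then $v$ is orthogonal to a dense set, and $v=0$.

For the last assertion, a true order of any other model generating $P$ is admissible, and hence belongs to $\mathfrak S^0$. The two models have the same conditional means and covariances along this order. By continuity and full support, their mechanisms agree everywhere. The mechanisms determine the graph. ∎

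### A.2 | Proofs of Theorem 2 and Proposition 1

We first relate truncated eigenvalue products to Fredholm determinants. Limits of this kind for low-rank perturbations occur in small ball theory; see Nazarov (2010).

**Lemma 2** *Let $\Gamma$ be an injective covariance operator. Let $R$ be self-adjoint, with $R-I$ trace class and $R\ge cI$ for some $c\in(0,1]$. Put $\Phi_q(R)=\sum_{m\le q}\log\lambda_m(\Gamma^{1/2}R\Gamma^{1/2})$. Then $\Phi_q(R)-\Phi_q(I)\to\log\det R$.*

**Proof.** Let $R'$ satisfy the same conditions. Write $R=R'^{1/2}(I+M)R'^{1/2}$, so that $\|M\|_1\le\|R-R'\|_1/c$. For linearly independent $w_1,\dots,w_q$, the ratio
$$
\det(\langle w_a,(I+M)w_b\rangle)\big/\det(\langle w_a,w_b\rangle)
$$
is the determinant of the compression of $I+M$ to their span. It is therefore at most $e^{\|M\|_1}$. Apply this with $w_a=R'^{1/2}\Gamma^{1/2}v_a$ in (F4), and then exchange $R$ and $R'$. We obtain
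$$
|\Phi_q(R)-\Phi_q(R')|\le\|R-R'\|_1/c\quad\text{for every }q. \tag{4}
$$

Let $\gamma_m=\lambda_m(\Gamma)$, and let $\Pi_N$ project on the first $N$ eigenvectors of $\Gamma$. Take $R'=I+\Pi_N(R-I)\Pi_N$. The spectrum of $\Gamma^{1/2}R'\Gamma^{1/2}$ consists of $\gamma_{N+1},\gamma_{N+2},\dots$ and $N$ further eigenvalues. These are at least $c\gamma_N$, and their product is $\gamma_1\cdots\gamma_N\det R'$.

Once $q\ge N$ and $\gamma_{q+1}\le c\gamma_N$, the $q$ largest eigenvalues are these $N$ together with $\gamma_{N+1},\dots,\gamma_q$. Then $\Phi_q(R')-\Phi_q(I)=\log\det R'$. By (4),
$$
\limsup_q|\Phi_q(R)-\Phi_q(I)-\log\det R|\le\|R-R'\|_1/c+|\log\det R'-\log\det R| .
$$
The right side tends to zero as $N\to\infty$, by (F3). ∎

**Proof of Theorem 2.** (a) Translating $X$ changes neither the operators nor the divergences, so we assume $EX=0$. Let $\nu=\bigotimes_iN(0,\Gamma_i)$. The chain rule along a true order and (F1) give $D(P\|\nu)=\tau/2$.

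Fix $\sigma$. For a node $i$ with set of predecessors $\mathtt A$, let $P_{i|\mathtt A}$ be the conditional law of $X_i$ given $X_{\mathtt A}$. Put
$$
d_i=E\,D\{P_{i|\mathtt A}\,\|\,N(0,\Gamma_i)\},\qquad d_i'=E\,D\{P_{i|\mathtt A}\,\|\,N(m_{i|\mathtt A},\Gamma_{i|\mathtt A})\}.
$$
The chain rule along $\sigma$ gives
$$
\sum_id_i=\tau/2,\qquad \sum_id_i'=D(P\|Q_\sigma). \tag{5}
$$

Let $x^N$, $u^N$ and $m^N$ collect the first $N$ standardized coordinates $\langle\cdot,e_{il}\rangle/\gamma_{il}^{1/2}$ of $X_i$, $F_i(X)$ and $m_{i|\mathtt A}$. Let $d_{i,N}$ and $d_{i,N}'$ be the corresponding divergences for $x^N$ given $X_{\mathtt A}$. By (F2), they increase to $d_i$ and $d_i'$.

The vector $x^N-u^N$ is standard normal and independent of $u^N$, and $m^N$ is an orthogonal projection of $x^N$. Therefore
$$
R_N:=\mathrm{cov}(x^N-m^N)=I_N+\mathrm{cov}(u^N)-\mathrm{cov}(m^N).
$$
Since $d_{i,N}<\infty$, the conditional law of $x^N$ has a Lebesgue density, so $R_N$ is positive definite.

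The log density ratio of $N(m^N,I_N)$ to $N(0,I_N)$, evaluated at $x^N$, has mean $E\|m^N\|^2/2$. Subtracting this from $d_{i,N}$ leaves a divergence, which is non-negative. Hence
$$
E\|m^N\|^2\le2d_{i,N}\le\tau .
$$
Thus the matrices $\mathrm{cov}(u^N)$ and $\mathrm{cov}(m^N)$ are the leading blocks of positive trace-class operators. It follows that the $R_N$ are the leading blocks of an operator $R=R_{i|\mathtt A}$, with $R-I$ trace class and $\Gamma_{i|\mathtt A}=\Gamma_i^{1/2}R\Gamma_i^{1/2}$.

Similarly, the log density ratio of $N(m^N,R_N)$ to $N(0,I_N)$ has mean $(-\log\det R_N-N+E\|x^N\|^2)/2$. As $E\|x^N\|^2=N+E\|u^N\|^2$, we get
$$
2d_{i,N}'=2d_{i,N}+\log\det R_N-E\|u^N\|^2. \tag{6}
$$
In particular, $\log\det R_N\ge E\|u^N\|^2-\tau$. Since $R_N\le I_N+\mathrm{cov}(u^N)$, the product of its $N-1$ largest eigenvalues is at most $\exp(E\|u^N\|^2)$. Its smallest eigenvalue is therefore at least $e^{-\tau}$, and so $R\ge e^{-\tau}I$. Every pair $(i,\mathtt A)$ occurs in some order, which proves the first assertion.

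Letting $N\to\infty$ in (6) gives $2d_i'=2d_i+\log\det R_{i|\mathtt A}-\mathrm{tr}(K_i)$. Summing over $i$ and using (5),
$$
2D(P\|Q_\sigma)=\sum_k\log\det R_{\sigma_k|\sigma_{-k}} .
$$
This is at most $\tau$, because $\log\det R_{i|\mathtt A}\le\mathrm{tr}(R_{i|\mathtt A}-I)\le\mathrm{tr}(K_i)$. Lemma 2, applied at each node, identifies the sum as the limit of $S(\sigma;q)-S(\sigma^0;q)$.

(b) There are finitely many orders, so $\theta_q\to\theta^*$. If $D(P\|Q_\sigma)=0$, then every $d_i'$ vanishes. The operators $\Gamma_{i|\mathtt A}$ are injective by (a), so $\sigma$ is admissible. Theorem 1(a) then gives $\sigma\in\mathfrak S^0$.

(c) Let $j\to i$ be an affine edge of the transitive reduction, and use the notation of (3). Since $F_i(X)=b(X_{\mathtt A})+B\varepsilon_j$ with independent summands, $\mathrm{cov}\{F_i(X)\}\ge B\Gamma_jB^*$. For $h=\Gamma_j^{1/2}w$, the Cauchy–Schwarz inequality gives
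$$
|Bh|_i^2\le\|w\|^2\sum_m\|\Gamma_j^{1/2}B^*e_{im}\|^2/\gamma_{im}\le\|w\|^2\,\mathrm{tr}(K_i)<\infty .
$$
So the edge is reversible, and the exchanged order $\sigma\notin\mathfrak S^0$ constructed in the proof of Theorem 1 is admissible.

The coordinates of $E(X_i\mid X_{\mathtt A})=b(X_{\mathtt A})$ lie in $\mathcal L_{\mathtt A}$. Each coordinate of $E(\varepsilon_j\mid Y)$ is an $L^2$ limit of variables $\langle w,Y\rangle=\langle w,X_i\rangle-\langle w,b(X_{\mathtt A})\rangle$. Hence the coordinates of $E(X_j\mid X_{\mathtt A},X_i)$ lie in $\mathcal L_{\mathtt A\cup\{i\}}$. All projections along $\sigma$ are thus conditional means. Therefore $Q_\sigma=P$ and $\theta^*=0$. ∎

**Proof of Proposition 1.** Under Assumption 2, the sums converge by Theorem 2(a) and Lemma 2. Conversely, Assumption 1 gives $\Gamma_{i|\mathtt V\setminus\{i\}}\le\Gamma_i$, while $\Gamma_{i|\emptyset}=\Gamma_i+\mathrm{cov}\{F_i(X)\}$. Let $K_{i,q}$ be the leading $q\times q$ block of $K_i$. Taking $v_a=e_{ia}$ in (F4) shows that the $q$th sum is at least
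$$
\log\det(I_q+K_{i,q})\ge\log\{1+\mathrm{tr}(K_{i,q})\}.
$$
Bounded sums therefore imply $\mathrm{tr}(K_i)<\infty$. ∎

### A.3 | Proof of Theorem 3

Let $(e_m)$ be an orthonormal basis of $\mathcal H_1=\mathcal H_2$. Let $\xi,\xi_1,\xi_2,\dots,z_1,z_2,\dots$ be independent standard normal variables.

**Proof of (a).** The construction sends the $m$th coordinate of $X_1$ to a much later coordinate of $X_2$. The truncated score then registers the reduced variance of $X_1$ long before the increased variance of $X_2$.

Let $X_1=\sum_m2^{-m}\xi_me_m$ and $\psi_m(x)=\langle x,e_m\rangle e^{-\|x\|^2}$. Expanding $e^{2\langle x,y\rangle}$ shows that $\kappa(x,y)-2\psi_m(x)\psi_m(y)$ is a positive semidefinite kernel. So $\psi_m$ belongs to the RKHS and has norm at most one.

Put $s_m^2=E\psi_m(X_1)^2$ and $\phi_m=\psi_m/s_m$. By sign symmetry, the $\phi_m(X_1)$ are centred and orthonormal, and $E\{\phi_m(X_1)\xi_l\}=0$ for $l\ne m$. Jensen's inequality, applied under the weight $\xi_m^2$, gives
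$$
\rho_m:=E\{\phi_m(X_1)\xi_m\}\ge E(\xi_m^2e^{-\|X_1\|^2})\ge\exp\{-E(\xi_m^2\|X_1\|^2)\}\ge e^{-1}.
$$
In particular, $\rho_m^2\ge1/8$.

Let $a_m=k_m/\{8(1+k_m)\}$ and $b_q=\sum_{m\le q}a_m$, so that $b_q\to\infty$. Choose $n_1<n_2<\cdots$ with
$$
\sum_{l\le m}\log(1+k_l)\le b_{n_m}/2 .
$$
Then choose $\gamma_n>0$ with $(1+k_1)\gamma_{n+1}\le\gamma_n$ and $\sum_m\gamma_{n_m}k_m/s_m^2<\infty$. Define
$$
X_2=\sum_m(\gamma_{n_m}k_m)^{1/2}\phi_m(X_1)e_{n_m}+\sum_n\gamma_n^{1/2}z_ne_n .
$$
The mechanism is $B^*\kappa(\cdot,x)$, where $Be_{n_m}=(\gamma_{n_m}k_m)^{1/2}\phi_m$ and $Be_n=0$ for all other $n$. This operator is Hilbert–Schmidt. The mechanism is bounded and non-constant, hence nonlinear. The non-zero eigenvalues of $K_2$ are the $k_m$.

The operator $\Gamma_{2|\emptyset}$ is diagonal, with entries $\gamma_n$ multiplied by $1+k_m$ when $n=n_m$. These entries are non-increasing, so
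$$
\sum_{n\le q}\log\{\lambda_n(\Gamma_{2|\emptyset})/\gamma_n\}=\sum_{m:\,n_m\le q}\log(1+k_m)\le b_q/2 .
$$

The observed coordinates $y_m=k_m^{1/2}\phi_m(X_1)+z_{n_m}$ are uncorrelated, with variances $1+k_m$. Also, $\mathrm{cov}(\xi_l,y_m)$ equals $\rho_mk_m^{1/2}$ if $l=m$, and zero otherwise. Comparison with the best linear predictor gives $\Gamma_{1|2}\le\mathrm{diag}\{4^{-m}(1-a_m)\}$. These diagonal entries are decreasing, so
$$
\sum_{m\le q}\log\{\lambda_m(\Gamma_{1|2})/4^{-m}\}\le-b_q .
$$
Adding the two bounds gives $2\theta_q\le-b_q/2\to-\infty$.

Each $\theta_q$ is finite. To see this, change the sign of the $m$th coordinate of $X_1$ while keeping $X_2$ fixed. By (F1), this gives an equivalent joint law. If $\langle v,X_1\rangle$ is a function of $X_2$, it follows that $\langle v,e_m\rangle=0$ for every $m$. So $\Gamma_{1|2}$ is injective. ∎

For part (b), we use a block code to spread one coordinate of $X_1$ over many coordinates of $X_2$.

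**Lemma 3** *Suppose the condition of Theorem 3(b) holds, and let $n\ge0$ and $a\in(0,1)$. There exist $N\ge n+2$ and smooth compactly supported functions $\phi_{n+1},\dots,\phi_N$ such that $1,\xi,\phi_{n+1}(\xi),\dots,\phi_N(\xi)$ are orthonormal and*
$$
E\,\mathrm{var}(\xi\mid y)=a,\qquad\text{where } y=\big(k_l^{1/2}\phi_l(\xi)+z_l\big)_{n<l\le N}.
$$

**Proof.** Let $\mathcal U$ be the orthogonal complement of $\{1,\xi\}$ among the square-integrable functions of $\xi$. For an orthonormal family $\phi=(\phi_l)_{n<l\le N}$ in $\mathcal U$, put $v(\phi)=E\,\mathrm{var}(\xi\mid y)$.

*Step 1: $v$ is continuous.* The divergence between the laws of $(\xi,y)$ under $\phi$ and $\phi'$ is $\sum_lk_l\|\phi_l-\phi_l'\|_{L^2}^2/2$. By Pinsker's inequality, this law is continuous in total variation. The minimal mean squared error for a bounded truncation of $\xi$ is therefore continuous in $\phi$. Its square root differs from $v(\phi)^{1/2}$ by at most the $L^2$ truncation error, uniformly in $\phi$. So $v$ is continuous.

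*Step 2: $v$ can be made smaller than $a$.* Divide the line into $M$ intervals of equal normal probability, and let $I$ be the index of the interval containing $\xi$. Fix $M$ so large that $E\,\mathrm{var}(\xi\mid I)<a/2$.

Given $N$, let $L\in(N,2N]$ be a power of two. By Lyapunov's convexity theorem, each interval splits into $L$ Borel pieces with equal probabilities and equal conditional means of $\xi$. Let $U$ be the index of the piece containing $\xi$. Then $(I,U)$ is uniform, and $E(\xi\mid I,U)=E(\xi\mid I)$.

Let $w_1,\dots,w_N$ be distinct non-constant rows of the Sylvester–Hadamard matrix of order $L$. Set
$$
\phi_l=M^{1/2}\,\mathbf 1\{I\equiv l \ (\mathrm{mod}\ M)\}\,w_l(U),\qquad n<l\le N .
$$
These functions are orthonormal and lie in $\mathcal U$.

The signal vector $(k_l^{1/2}\phi_l)_l$ takes at most $ML$ values. Values with different $I$ have disjoint supports. Since the $k_l$ are non-increasing, every value has squared norm at least
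$$
t_N=\sum_{n<l\le N}k_l-Mk_1 .
$$
Values with different $I$ are thus at squared distance at least $2t_N$. By the union bound and the Gaussian tail bound, the signal value nearest to $y$ has the wrong index $I$ with probability at most $2MNe^{-t_N/4}$.

By hypothesis, this bound tends to zero along a subsequence of $N$. Estimate $\xi$ by the conditional mean of the decoded interval. As $M$ is fixed, the mean squared error tends to $E\,\mathrm{var}(\xi\mid I)$ along the subsequence. Hence $v(\phi)<a$ for some $N\ge n+2$, which we now fix.

*Step 3: the value $a$ is attained.* Since $\mathcal U$ has finite codimension, its smooth compactly supported elements form a dense subspace $\mathcal U_0$. By approximation, Gram–Schmidt orthonormalization and Step 1, there is an orthonormal family in $\mathcal U_0$ with $v<a$.

An orthonormal family of even functions in $\mathcal U_0$ has $E(\xi\mid y)=0$, and so $v=1$. Both families lie in a finite-dimensional subspace of $\mathcal U_0$ of dimension greater than $N-n$. The orthonormal $(N-n)$-frames of such a space form a connected set. The intermediate value theorem completes the proof. ∎

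**Proof of (b).** Apply Lemma 3 successively with $a=1/(1+k_m)$, $m=1,2,\dots$. This partitions $\mathbb N$ into consecutive blocks $\mathtt B_1,\mathtt B_2,\dots$, each of size at least two, and provides functions $\phi_l$.

If $l\in\mathtt B_m$ and $l\ge2$, then $m<l$. We can therefore set $\mu_1=1$ and choose $\mu_l\in(0,2^{-l}]$ recursively so that
$$
\mu_l\big(\|\phi_l\|_\infty^2+\|\phi_l'\|_\infty^2/\mu_m\big)\le2^{-l},\qquad l\in\mathtt B_m,\ l\ge2. \tag{7}
$$
Define
$$
X_1=\sum_m\mu_m^{1/2}\xi_me_m,\qquad
X_2=\sum_m\sum_{l\in\mathtt B_m}\Big(\frac{\mu_l}{1+k_l}\Big)^{1/2}\big\{k_l^{1/2}\phi_l(\xi_m)+z_l\big\}e_l .
$$
By (7), the mechanism is bounded and Lipschitz. It is non-constant, hence nonlinear.

The variables $\phi_l(\xi_m)$, $l\in\mathtt B_m$, $m\ge1$, are centred, orthonormal and orthogonal to all coordinates of $X_1$. Hence both means and the cross-covariance vanish, $K_2=\mathrm{diag}(k_l)$, and
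$$
\Gamma_{1|\emptyset}=\Gamma_{2|\emptyset}=\mathrm{diag}(\mu_l),\qquad \Gamma_{2|1}=\mathrm{diag}\{\mu_l/(1+k_l)\}.
$$
The blocks are independent, so the residuals $\xi_m-E(\xi_m\mid X_2)$ are independent. By Lemma 3, their variances are $1/(1+k_m)$. Therefore $\Gamma_{1|2}=\Gamma_{2|1}$. ∎

### A.4 | Proof of Theorem 4

*Step 1: compactness.* Let $g_n\in\mathcal G(\mathtt G)$ satisfy $\limsup_nJ(g_n)\le L<\infty$. The maps are eventually equicontinuous and pointwise bounded. Balls of $\mathcal H$ are weakly sequentially compact. A diagonal argument over a countable dense set therefore gives a subsequence that converges weakly, at every point, to some $g\in\mathcal G(\mathtt G)$.

Weak lower semicontinuity of the norm gives $J(g)\le L$. Equicontinuity gives
$$
\langle t,g_n(x_n)\rangle\to\langle t,g(x)\rangle\quad\text{whenever }x_n\to x. \tag{8}
$$
The sublevel sets of $J$ are thus compact and metrizable under pointwise weak convergence. Since $\widehat T$ is continuous on them, $\widehat S(\mathtt G)$ is measurable.

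*Step 2: zeros of $T$.* We claim that if $g\in\mathcal G(\mathtt G)$ is continuous and $T(g)=0$, then $g=F$ and $\mathtt E\supseteq\mathtt E^0$.

Put $r=X-g(X)$. By continuity, $\varphi_g(2t)=\prod_i\varphi_g(t_i)^4$ for all $t$. In particular, the characteristic function $\chi$ of any $\langle v,r_i\rangle$ satisfies $\chi(2s)=\chi(s)^4$.

We follow Pólya's argument. The equation gives $1-|\chi(2^{-k}s)|^2=O(4^{-k})$ for small fixed $s$. By Fatou's lemma, the symmetrized variable, and hence $\langle v,r_i\rangle$, has finite variance. Differentiating the equation at zero shows that the mean is zero. The relation $\chi(s)=\chi(2^{-k}s)^{4^k}$ and the central limit theorem then show that the variable is normal.

So each $r_i$ is centred Gaussian. Moreover, $\varphi_g(2t)=\prod_i\varphi_g(2t_i)$, so the $r_i$ are independent.

Suppose $\langle v,r_i\rangle=0$ almost surely. By continuity and full support, $\langle v,x_i-g_i(x)\rangle=0$ for all $x$. As $g_i$ does not depend on $x_i$, we get $v=0$. The covariances of the $r_i$ are therefore injective.

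Any topological order of $\mathtt G$ is thus admissible, and by Theorem 1(a) it is a true order. Along it, $g_i(X)$ and $F_i(X)$ are both the conditional mean of $X_i$. Hence $g=F$ everywhere. Since each $F_i$ depends on all its parents, $\mathtt E\supseteq\mathtt E^0$.

*Step 3: the true graph.* We have $T(F)=0$. With $\widehat\varphi_F$ the sample version of $\varphi_F$,
$$
\widehat T(F)\le\sum_k2^{-k}\Big\{|\widehat\varphi_F-\varphi_F|(2t^k)+4\sum_i|\widehat\varphi_F-\varphi_F|(t_i^k)\Big\}.
$$
Each difference is a centred mean of independent bounded variables, so its $L^6$ norm is $O(n^{-1/2})$ uniformly in $k$. Thus $P\{n^{1/4}\widehat T(F)>\delta\}=O(n^{-3/2})$ for every $\delta>0$. By the Borel–Cantelli lemma, almost surely,
$$
\limsup_n\widehat S(\mathtt G^0)\le J(F)+\mathrm{card}(\mathtt E^0). \tag{9}
$$

*Step 4: the other graphs.* Almost surely, the empirical measures converge weakly to $P$. Fix an outcome on which this holds together with (9). Let $\mathtt G\ne\mathtt G^0$, and suppose $s=\liminf_n\widehat S(\mathtt G)<\infty$.

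Along a subsequence, there are $g_n\in\mathcal G(\mathtt G)$ with $\widehat T(g_n)\to0$ and $\limsup_nJ(g_n)\le s-\mathrm{card}(\mathtt E)$. Extract a limit $g$ as in Step 1. By (8) and the extended continuous mapping theorem (van der Vaart & Wellner, 1996, Theorem 1.11.1), $\widehat\varphi_{g_n}(t)\to\varphi_g(t)$ for every $t$. Dominated convergence gives $T(g)=0$.

By Step 2, $g=F$ and $\mathtt E\supsetneq\mathtt E^0$. Hence $s\ge J(F)+\mathrm{card}(\mathtt E^0)+1$. There are finitely many graphs, so comparison with (9) completes the proof. ∎
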